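# A Fourth-Root Barrier for Policy Learning with α-Expected Welfare under a Score Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Qi and Xu (2025) bound the regret of $\alpha$-expected welfare maximization ($\alpha$-EWM) by a multiple of $\sqrt{d/n}$, where $d$ is the VC dimension of the policy class. Their multiple involves the dispersion of untreated outcomes, which plays no role for mean welfare. We determine how far this dependence can be reduced. Suppose that the propensity score and a baseline outcome predictor are known, the treatment effect score has second moment at most $\sigma^2$, and the baseline has variance at most $\nu^2$. With at least three covariate values, $n\alpha\ge d\ge1$ and $n\alpha(1-\alpha)\ge1$, the minimax regret is, up to universal factors,

$$
\frac1\alpha\left[\sigma\sqrt{\frac dn}+\min\left\{\frac{\nu}{\sqrt n},\ \sigma\Big(\frac{\alpha(1-\alpha)}{n}\Big)^{1/4}\right\}\right].
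$$

For fixed $\alpha\in(0,1)$ and an unrestricted baseline, the rate is therefore $n^{-1/4}$ whenever $d=o(\sqrt n)$. In this regime we find the exact worst-case constant of $\alpha$-EWM over policy classes. For the choice between treating all and treating none, we also find the exact minimax constant. The worst-case regret of $\alpha$-EWM is then asymptotically twice the minimax regret, which amounts to a sixteen-fold loss in sample size.

## 1 Introduction

### 1.1 Motivation

A planner who maximizes mean welfare can ignore predictable differences in outcome levels, because they cancel when two policies are compared. Accordingly, the regret bound of Athey and Wager (2021) has order $\sqrt{Sd/n}$, where $S$ is the second moment of the doubly robust score for the treatment effect.

Fan, Qi and Xu (2025), henceforth FQX, study the mean outcome in the lowest $\alpha$-fraction of the population. Their Theorem 4.1 states that the debiased $\alpha$-EWM rule satisfies

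$$
\limsup_{n\to\infty}\frac{\mathbb E\,\mathrm{Reg}(\widehat\pi_n)}{\sqrt{\mathrm{VC}(\Pi_n)/n}}
\le\frac{30}{\alpha}\sqrt{\Xi+\Xi^\dagger}+72\sqrt{(\bar K/\alpha+1)^2+\Xi/\alpha^2}. \tag{1.1}
$$

Here $\Xi$ is the analogue of $S$, the constant $\bar K$ depends on overlap, and $\Xi^\dagger$ is a second moment of the score for the *untreated outcome*. We ask whether a better analysis, or a better rule, can give a guarantee in terms of $\Xi$ alone.

An example shows the obstacle. Suppose that the population consists of a poor group, a rich group, and a small middle group of share $m$. Treatment sends a third of the middle group to the bottom and the rest to the top, a distance $M$ in either direction. If the lowest $\alpha$-fraction contains the whole middle group, treatment helps. If it contains only a third of that group, treatment hurts.

These two populations cannot be told apart reliably when $m\asymp n^{-1/2}$, even if the response of every group is known. The welfare at stake has order $mM$, while $\Xi$ has order at most $mM^2$. Hence the regret is at least of order $\sqrt\Xi\,n^{-1/4}$.

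### 1.2 Main Contributions

Our upper bounds assume a known propensity score. They cover the FQX criterion computed either from a given baseline predictor or from the true outcome regressions. We obtain four results.

First, we show that $\alpha$-EWM solves the population problem at the wrong level. Up to an error of order $\sigma\sqrt{d/n}$, it maximizes the total outcome of the lowest $s$-fraction, where $s$ is a Beta variable centered near $\alpha$ (Theorem 3.1). The error bound needs no density and does not depend on the dispersion of the baseline.

Second, we prove the minimax rate displayed in the abstract, for every policy class meeting the conditions stated there (Theorem 4.1). In a guarantee that is uniform over distributions, baseline dispersion can be detached from the VC dimension. Removing it altogether lowers the rate to $n^{-1/4}$.

Third, fix $\alpha$, leave the baseline unrestricted, and put $a_n=\sigma\alpha^{-1}\{\alpha(1-\alpha)/n\}^{1/4}$. If $d=o(\sqrt n)$, the worst-case regret of $\alpha$-EWM is at most $(c_{\rm E}+o(1))a_n$, where $c_{\rm E}\approx0.483$. A class of threshold rules attains this bound (Theorem 5.1).

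Fourth, in the same regime, the minimax regret for treating all or none is $(c_\star+o(1))a_n$, where $c_\star\approx0.155$. The worst-case regret of $\alpha$-EWM is $(2c_\star+o(1))a_n$ (Theorem 5.2). The main tool is a sharp bound for deciding the sign of a non-monotone function of a normal mean (Lemma 5.1).

Section 2 sets up the problem, Sections 3 to 5 present the results, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.3 Related Literature

**Regret bounds for distributional welfare.** Kitagawa and Tetenov (2018, 2021) obtain the rate $\sqrt{d/n}$ for mean and rank-dependent welfare. Qi, Pang and Liu (2023) and FQX study the lower-tail mean. Wan, Li and Wu (2026) prove root-$n$ minimax rates, up to logarithms, for Lipschitz risk functionals, which include the lower-tail mean of a bounded reward.

The closest lower bound is that of Burgh and Melo (2026). For the lower-tail mean of bounded conditional welfare, they obtain the minimax rate $\sqrt{d/(n\alpha)}$. They also point out that baseline estimation error does not cancel, since the baseline determines who is in the tail. Like our fourth-root examples, their construction perturbs covariate masses and keeps the outcome regressions known.

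These minimax results measure regret against the range of outcomes. We measure it against the treatment effect score, and on that scale mean and tail welfare have different rates. The sensitivity of a trimmed mean to a gap at the trimming quantile goes back to Stigler (1973), and our examples build on that mechanism.

**Exact minimax treatment choice.** For a smooth welfare contrast, Hirano and Porter (2009) show that the plug-in rule is locally asymptotically minimax. Tetenov (2012) analyzes the associated normal problem. Kido (2023) shows that plug-in rules can be suboptimal under partial identification with directionally differentiable bounds. In our problem welfare is point identified, but the limiting contrast can change sign many times. The idea that a simple hardest subproblem can determine minimax risk is familiar from Donoho and Liu (1991). Their arguments rely on convexity, which our setting lacks.

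We write $(u)_-=\min(u,0)$ and $(u)_+=\max(u,0)$. The empirical measure is $\mathbb P_n$, the standard normal distribution function is $\Phi$, and $c,C$ are positive universal constants.

## 2 α-Expected Welfare and the Minimax Problem

### 2.1 Welfare and Regret

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathcal X$, $A\in\{0,1\}$ and $Y=Y(A)$. The class $\Pi$ of policies $\pi:\mathcal X\to\{0,1\}$ is pointwise measurable and has VC dimension $1\le d<\infty$. Let $Q_\pi$ be the quantile function of $Y(\pi)=Y(\pi(X))$. For $t\in(0,1)$, put

$$
L_\pi(t)=\int_0^tQ_\pi(u)\,du=\max_{\eta\in\mathbb R}\big\{t\eta+\mathbb E(Y(\pi)-\eta)_-\big\}. \tag{2.1}
$$

The second equality is the formula of Rockafellar and Uryasev (2000), and the maximum is attained at $Q_\pi(t)$. For $\alpha\in(0,1)$, define

$$
\mathbb W_\alpha(\pi)=\frac{L_\pi(\alpha)}\alpha,\qquad
\mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}\mathbb W_\alpha(\pi')-\mathbb W_\alpha(\pi),\qquad
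h=\sqrt{\frac{\alpha(1-\alpha)}n}.
$$

### 2.2 The Model and Its Relation to $\Xi$ and $\Xi^\dagger$

A *baseline* is a function $b:\mathcal X\to\mathbb R$, such as a pre-program outcome or a predictor fitted on independent data. Write $B=b(X)$.

**Definition 2.1.** For $\sigma>0$ and $\nu\in[0,\infty]$, the model $\mathcal M(\sigma,\nu)$ consists of the pairs $(P,b)$ that satisfy the following conditions.

1. $(Y(0),Y(1))$ is independent of $A$ given $X$, and $e(x)=P(A=1\mid X=x)\in(0,1)$.
2. $\mathbb E|B|<\infty$ and $\mathrm{Var}(B)\le\nu^2$.
3. The residuals satisfy

$$
\mathbb E\left[\frac{(Y(1)-B)^2}{e(X)}+\frac{(Y(0)-B)^2}{1-e(X)}\right]\le\sigma^2. \tag{2.2}
$$

A *rule* selects a member of $\Pi$ using the sample, the functions $e$ and $b$, and independent randomization. The minimax regret is

$$
\mathcal R_n^*(\sigma,\nu,\Pi)=\inf_{\text{rules }\widetilde\pi}\ \sup_{(P,b)\in\mathcal M(\sigma,\nu)}\mathbb E\,\mathrm{Reg}(\widetilde\pi).
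$$

Lower bounds on $\mathcal R_n^*$ also apply to rules that do not know $e$ or $b$.

The left side of (2.2) is the second moment of the treatment effect score that uses $b$ as the regression in both arms. To relate it to (1.1), let $\mu_a(X,\eta)$ and $v_a(X,\eta)$ be the conditional mean and variance of $(Y(a)-\eta)_-$. For a compact set $\mathcal B_Y$ of cutoffs, the FQX constants are

$$
\Xi=\sup_{\eta\in\mathcal B_Y}\mathbb E\Big[(\mu_1-\mu_0)^2+\frac{v_1}{e}+\frac{v_0}{1-e}\Big],\qquad
\Xi^\dagger=\sup_{\eta\in\mathcal B_Y}\mathbb E\Big[\mu_0^2+\frac{v_0}{1-e}\Big].
$$

**Lemma 2.1.** Condition (2.2) implies $\Xi\le\sigma^2$. Conversely, if $\mathcal B_Y$ contains the support of both potential outcomes, then some baseline satisfies Definition 2.1 with $\sigma^2=\Xi$ and $\nu=\sqrt\Xi+\sqrt{\Xi^\dagger}$.

*Proof.* The integrand defining $\Xi$ equals

$$
\min_{z\in\mathbb R}\mathbb E\left[\frac{\{(Y(1)-\eta)_--z\}^2}{e(X)}+\frac{\{(Y(0)-\eta)_--z\}^2}{1-e(X)}\,\middle|\,X\right],
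$$

and the minimizer is $(1-e)\mu_1+e\mu_0$. Taking $z=(B-\eta)_-$ proves the first claim, because $u\mapsto(u)_-$ is a contraction. For the second, take $\eta=\max\mathcal B_Y$ and

$$
B=(1-e)\mathbb E[Y(1)\mid X]+e\,\mathbb E[Y(0)\mid X].
$$

The left side of (2.2) is then at most $\Xi$. Also $\mathrm{Var}\,Y(0)\le\Xi^\dagger$ and $\mathbb E(Y(0)-B)^2\le\Xi$, which gives the bound on $\mathrm{Var}(B)$. ∎

## 3 Debiased Estimation and a Random-Level Representation

Let $w_\pi=\mathbf 1\{A=\pi(X)\}/\{Ae(X)+(1-A)(1-e(X))\}$. Given working regressions $\check\mu_a$, the FQX criterion, multiplied by its level $t$, is

$$
\widehat L_\pi(t)=\sup_{\eta\in\mathbb R}\Big\{t\eta+\mathbb P_n\Big[\check\mu_{\pi(X)}(X,\eta)+w_\pi\big\{(Y-\eta)_--\check\mu_{\pi(X)}(X,\eta)\big\}\Big]\Big\}.
$$

The *baseline version* takes $\check\mu_a(x,\eta)=(b(x)-\eta)_-$ and is a rule in the sense of Section 2. The *oracle version* takes $\check\mu_a=\mu_a$ and is the criterion that the cross-fitted estimator of FQX approximates.

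An $\alpha$-EWM policy $\widehat\pi$ is any maximizer of $\widehat L_\pi(\alpha)$ over $\Pi$. All our statements about it hold for both versions. We denote its worst-case expected regret over $\mathcal M(\sigma,\nu)$ by $\mathcal R_n^{\rm EWM}(\sigma,\nu,\Pi)$.

Let $Q_B$ be the quantile function of $B$ and put $L_B(t)=\int_0^tQ_B$. Let $\widehat L_B$ be its empirical counterpart. With independent uniform variables $\xi_i$, define the population ranks

$$
U_i=F_B(B_i-)+\xi_i\{F_B(B_i)-F_B(B_i-)\}.
$$

They are independent and uniform, and $B_i=Q_B(U_i)$ almost surely. Their values are unobserved, but their order is the lexicographic order of the pairs $(B_i,\xi_i)$. Put $s_t=U_{(\lceil nt\rceil)}$.

**Theorem 3.1.** For every $n$ and every $(P,b)\in\mathcal M(\sigma,\infty)$, the variable

$$
\Delta_n=\sup_{\pi\in\Pi,\ t\in(0,1)}\Big|\{\widehat L_\pi(t)-\widehat L_B(t)\}-\{L_\pi(s_t)-L_B(s_t)\}\Big|
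$$

satisfies $\mathbb E\Delta_n\le C\sigma\sqrt{d/n}$.

The proof is in Appendix A. To apply the theorem, let $\overline Q$ and $\underline Q$ be the quantile functions of

$$
\overline Y=\max\{Y(0),Y(1),B\}\quad\text{and}\quad\underline Y=\min\{Y(0),Y(1),B\},
$$

and put $D=\overline Q-\underline Q$. Both $Q_B$ and every $Q_\pi$ lie between $\underline Q$ and $\overline Q$. Since the quantile coupling minimizes mean squared distance,

$$
\int_0^1D^2\le\mathbb E(\overline Y-\underline Y)^2\le\mathbb E\big(|Y(1)-B|+|Y(0)-B|\big)^2\le\sigma^2. \tag{3.1}
$$

The last step is Cauchy–Schwarz with weights $e$ and $1-e$.

By Theorem 3.1, $\widehat\pi$ maximizes $L_\pi(s_\alpha)$ to within $2\Delta_n$. Therefore

$$
\alpha\,\mathrm{Reg}(\widehat\pi)\le2\Delta_n+\Big|\int_\alpha^{s_\alpha}D\Big|\le2\Delta_n+\sigma\sqrt{|s_\alpha-\alpha|}. \tag{3.2}
$$

The variable $s_\alpha$ has the $\mathrm{Beta}(k,n+1-k)$ law with $k=\lceil n\alpha\rceil$, and its mean is within $1/n$ of $\alpha$. Hence

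$$
\mathbb E(s_\alpha-\alpha)^2\le h^2+2n^{-2},\qquad
\zeta_n:=\frac{s_\alpha-\alpha}{h}\rightsquigarrow N(0,1)\ \text{ for fixed }\alpha. \tag{3.3}
$$

## 4 Minimax Regret Bounds

**Theorem 4.1.** For all $n,\alpha,\sigma,\nu$ and $\Pi$,

$$
\alpha\,\mathcal R_n^{\rm EWM}(\sigma,\nu,\Pi)\le C\sigma\sqrt{\frac dn}+\min\Big\{\frac{C\nu}{\sqrt n},\ \sigma\sqrt h\Big\}.
$$

If $|\mathcal X|\ge3$, $n\alpha\ge d$ and $n\alpha(1-\alpha)\ge1$, then

$$
\alpha\,\mathcal R_n^*(\sigma,\nu,\Pi)\ge c\left[\sigma\sqrt{\frac dn}+\min\Big\{\frac{\nu}{\sqrt n},\ \sigma\sqrt h\Big\}\right].
$$

The lower bound uses only designs with $e\equiv1/2$. Its second term remains valid for rules that know the conditional law of the potential outcomes given $X$.

The proof is in Appendix B.

**Comparison with FQX.** Suppose that $\mathcal B_Y$ is an interval containing the outcome supports. Lemma 2.1 and Theorem 4.1 give, for the oracle version and every $n$,

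$$
\mathbb E\,\mathrm{Reg}(\widehat\pi)\le\frac C\alpha\left[\sqrt{\frac{\Xi d}n}+\min\left\{\sqrt{\frac{\Xi^\dagger}n},\ \sqrt\Xi\Big(\frac{\alpha(1-\alpha)}n\Big)^{1/4}\right\}\right].
$$

Thus $\Xi^\dagger$ need not multiply $d$. However, for fixed $\alpha$ and $\Pi$, no rule has regret $O(\sqrt{\Xi d/n})$ uniformly over distributions.

FQX assume $d\le n^{b_o}$ with $b_o<1/2$. Throughout that range, the minimax regret over $\mathcal M(\sigma,\infty)$ has order $n^{-1/4}$, whatever the policy class. For mean welfare on the same model, maximizing $\mathbb P_nw_\pi(Y-B)$ has expected regret at most $C\sigma\sqrt{d/n}$, by Lemma A.1.

**Remark 4.1.** The least favorable distributions change with $n$, so there is no conflict with (1.1), in which $P$ is fixed. The minimum in Theorem 4.1 switches when $\nu/\sigma$ has order $n^{1/4}$, and this does not require unbounded outcomes. Rescaled, the example in Appendix B has outcomes in $\{-1,0,1\}$ and $\Xi\le h$. It forces regret of order $n^{-1/2}$, while $\sqrt{\Xi/n}=O(n^{-3/4})$.

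## 5 Exact Constants

In this section $\alpha$ is fixed and $\nu=\infty$. Put

$$
a_n=\frac{\sigma\sqrt h}{\alpha},\qquad
c_{\rm E}=\Big(\frac{\sqrt2-1}{\sqrt\pi}\Big)^{1/2}\approx0.483,\qquad
c_\star=\max_{x>0}\sqrt{x/2}\;\Phi(-x)\approx0.155.
$$

### 5.1 General Policy Classes

**Theorem 5.1.** If $\mathrm{VC}(\Pi_n)=o(\sqrt n)$, then

$$
\limsup_{n\to\infty}\mathcal R_n^{\rm EWM}(\sigma,\infty,\Pi_n)/a_n\le c_{\rm E}.
$$

For $\mathcal X=[0,1]^2$ and $\Pi=\{\mathbf 1\{x_1\le z\}:z\in[0,1]\}$, the ratio converges to $c_{\rm E}$.

### 5.2 Treating All or None

**Theorem 5.2.** Let $|\mathcal X|\ge4$, and let $\Pi$ consist of the two constant policies. Then

$$
\frac{\mathcal R_n^*(\sigma,\infty,\Pi)}{a_n}\to c_\star
\qquad\text{and}\qquad
\frac{\mathcal R_n^{\rm EWM}(\sigma,\infty,\Pi)}{a_n}\to2c_\star.
$$

The first limit is unchanged if rules know the conditional law of the potential outcomes given $X$.

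Since $a_n\propto n^{-1/4}$, $\alpha$-EWM asymptotically needs $16n$ observations to match the minimax guarantee with $n$. Both theorems are proved in Appendix C.

To explain the factor of two, let $g=L_1-L_0$ be the contrast between the two constant policies. Near $\alpha$, the data reveal the graph of $g$ up to a normal horizontal shift. The plug-in rule reads this graph at one point. When $g$ has a narrow positive peak at $\alpha$, a shift in either direction causes an error. A better rule uses the whole graph, and the next lemma shows how.

Let $\ell(y,0)=(y)_+$ and $\ell(y,1)=(-y)_+$ be the regrets of the two actions when the contrast is $y$.

**Lemma 5.1.** Let $f$ be absolutely continuous on a compact interval $I$, with $\int_If'^2\le1$. There is a step function $\delta_f:\mathbb R\to\{0,1\}$ such that

$$
\mathbb E_{Z\sim N(\theta,1)}\,\ell\big(f(\theta),\delta_f(Z)\big)\le c_\star\qquad\text{for all }\theta\in I.
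$$

It has at most $4\sqrt{|I|}$ jumps. Each value $a$ that it takes satisfies $\ell(f(x),a)=0$ for some $x\in I$.

*Proof.* Only points with $|f|>c_\star$ can violate the bound. Read these points from left to right and group them into maximal runs of constant sign. Let $K_1<\dots<K_k$ be the closures of the runs.

Across each gap between runs, $f$ changes by at least $2c_\star$. If the gaps have lengths $\gamma_j$, then $\sum_j4c_\star^2/\gamma_j\le1$ and $\sum_j\gamma_j\le|I|$. By Cauchy–Schwarz, $k-1\le\sqrt{|I|}/(2c_\star)\le4\sqrt{|I|}$.

If $k=0$, use a constant action that is optimal somewhere on $I$. If $k=1$, use the action that is optimal on $K_1$. Suppose that $k\ge2$.

*Construction.* Set $t_0=-\infty$, $t_k=\infty$ and $\lambda_1=0$. For $j<k$, given $\lambda_j<c_\star$, define $t_j$ and then $\lambda_{j+1}$ by

$$
\max_{\theta\in K_j}|f(\theta)|\,\Phi(\theta-t_j)=c_\star-\lambda_j,\qquad
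\lambda_{j+1}=\max_{\theta\in K_{j+1}}|f(\theta)|\,\Phi(t_j-\theta). \tag{5.1}
$$

The first equation has a solution, because its left side decreases continuously in $t_j$ from a value above $c_\star$ to zero. Let $\theta_j^+\in K_j$ and $\theta_{j+1}^-\in K_{j+1}$ attain the two maxima, and put $\theta_1^-=\min I$.

We have $\theta_j^-\le\theta_j^+$. This is clear for $j=1$. If it failed for some $j\ge2$, optimality of $\theta_j^-$ would give $|f(\theta_j^-)|>|f(\theta_j^+)|$, while optimality of $\theta_j^+$ would give the reverse inequality.

*The construction does not stop.* Put $\mathcal E_j=\int_{\min I}^{\theta_j^-}f'^2$. We prove by induction that $\lambda_j\le c_\star\mathcal E_j$. This holds for $j=1$. If it holds for some $j<k$, then $\mathcal E_j<1$, because $f$ is not constant to the right of $\theta_j^-$. So $\lambda_j<c_\star$, and (5.1) applies.

Write $2x=\theta_{j+1}^--\theta_j^+$. Since $f$ has opposite signs at these two points,

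$$
|f(\theta_j^+)|\,|f(\theta_{j+1}^-)|\le\tfrac14\{f(\theta_{j+1}^-)-f(\theta_j^+)\}^2\le\tfrac x2(\mathcal E_{j+1}-\mathcal E_j).
$$

Log-concavity of $\Phi$ gives $\Phi(\theta_j^+-t_j)\Phi(t_j-\theta_{j+1}^-)\le\Phi(-x)^2$. Multiplying the two bounds yields

$$
(c_\star-\lambda_j)\lambda_{j+1}\le c_\star^2(\mathcal E_{j+1}-\mathcal E_j).
$$

Using the induction hypothesis and $\mathcal E_{j+1}\le1$, we obtain

$$
\lambda_{j+1}\le c_\star\frac{\mathcal E_{j+1}-\mathcal E_j}{1-\mathcal E_j}\le c_\star\mathcal E_{j+1}.
$$

*The rule.* In particular $\lambda_k\le c_\star$. Thus, for every $j\le k$ and $\theta\in K_j$,

$$
|f(\theta)|\{\Phi(t_{j-1}-\theta)+\Phi(\theta-t_j)\}\le c_\star. \tag{5.2}
$$

At a point of $K_j$ with $|f|>c_\star$, the sum in braces is less than one, which forces $t_{j-1}<t_j$. On $(t_{j-1},t_j]$, let $\delta_f$ take the action that is optimal on $K_j$. Then (5.2) bounds its regret. ∎

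### 5.3 An Asymptotically Minimax Rule

The following rule uses $e$, $b$ and $\sigma$, and is defined for all large $n$. Put

$$
m=\lceil n^{7/8}\rceil,\qquad T=n^{1/8},\qquad h'=\sqrt{\frac{\alpha(1-\alpha)}{n-m}}.
$$

Let $\mathcal F_T$ be the set of absolutely continuous functions on $[-T,T]$ with $\int f'^2\le1$. Fix a sequence that is dense in $\mathcal F_T$ for the supremum norm.

(a) From the first $m$ observations, compute the baseline version of $\widehat g=\widehat L_1-\widehat L_0$. For $|x|\le T$, put $\widetilde f(x)=\widehat g(\alpha+h'x)/(\sigma\sqrt{h'})$.

(b) Let $f^\circ$ be the first member of the sequence whose distance to $\widetilde f$ is within $1/n$ of the infimum over $\mathcal F_T$.

(c) Order units lexicographically by $(B_i,\xi_i)$, and find the unit of rank $\lceil m\alpha\rceil$ among the first $m$. Let $N$ be the number of the remaining $n-m$ units that fall below it.

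(d) Put $Z=\{\alpha-N/(n-m)\}/h'$, and take the action $\delta_{f^\circ}(Z)$.

Appendix C.3 shows that this rule has worst-case regret at most $\{c_\star+O(n^{-1/16})\}a_n$.

## 6 Concluding Remarks

Learning a policy for the worst-off requires estimating both treatment effects and the population rank at which the targeted group ends. Only the first cost grows with the policy class. The second is absent for mean welfare, and it has order $n^{-1/4}$ when the treatment effect score is all that is controlled.

We have found the exact minimax constant only for the two constant policies. For larger classes, we have determined the order of the minimax regret and the largest possible constant of $\alpha$-EWM. The rule in Section 5.3 establishes attainability, and we make no claim about its performance at moderate sample sizes. Uniform upper bounds with an estimated propensity score remain open.

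## Appendix

### A Proof of Theorem 3.1

**Lemma A.1.** Let $R\in L^2(P)$. Let $\mathcal U$ be a family of $[0,1]$-valued functions that is totally ordered pointwise. Let $\mathcal V$ be a class of indicators of VC dimension at most $d$, where $d\ge1$. Then

$$
\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}|(\mathbb P_n-P)Ruv|\le C\|R\|_{P,2}\sqrt{d/n}.
$$

*Proof.* For any probability measure $G$, we have $\|u-u'\|_{G,2}^2\le|Gu-Gu'|$. So $\mathcal U$ has $L^2(G)$ covering number at most $1+\epsilon^{-2}$ at radius $\epsilon\le1$. That of $\mathcal V$ is at most $(C/\epsilon)^{2d}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Apply these bounds to the measure proportional to $R^2dG$. The product class then has covering number $N_G(\epsilon)\le(C/\epsilon)^{2d+2}$ at radius $\epsilon\|R\|_{G,2}$. Theorem 2.14.1 of the same book bounds the expectation by

$$
Cn^{-1/2}\|R\|_{P,2}\sup_G\int_0^1\sqrt{1+\log N_G(\epsilon)}\,d\epsilon.\qquad∎
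$$

Define $r_\eta(y,z)=\min(y,\eta)-\min(z,\eta)$. This equals $y-z$ times a $[0,1]$-valued function that is nondecreasing in $\eta$, so Lemma A.1 applies to it.

**Step 1: the treatment effect process.** Put $\Gamma_\pi(\eta)=\mathbb E\,r_\eta(Y(\pi),B)$ and $\psi=w_\pi r_\eta(Y,B)$, so that $\mathbb E\psi=\Gamma_\pi(\eta)$. Then

$$
\widehat L_\pi(t)=\sup_\eta\big\{t\eta+\mathbb P_n(B-\eta)_-+\widehat\Gamma_\pi(\eta)\big\}. \tag{A.1}
$$

Here $\widehat\Gamma_\pi=\mathbb P_n\psi$ in the baseline version, and $\widehat\Gamma_\pi=\mathbb P_n\{\psi-\mathbb E[\psi\mid X,A]+\mathbb E[\psi\mid X]\}$ in the oracle version.

Apply Lemma A.1 with $R=(Y-B)/\{Ae+(1-A)(1-e)\}$ and $v=\mathbf 1\{A=\pi(X)\}$. By (2.2), $\|R\|_{P,2}\le\sigma$. Jensen's inequality gives the same bound for each of the two conditional expectations. In both versions, therefore,

$$
\Delta^{(1)}=\sup_{\pi,\eta}|\widehat\Gamma_\pi(\eta)-\Gamma_\pi(\eta)|\quad\text{satisfies}\quad\mathbb E\Delta^{(1)}\le C\sigma\sqrt{d/n}.
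$$

**Step 2: centering at the baseline.** Fix $t$ and write $s=s_t$. Let $\phi_i=1$ if $U_i<s$ and $\phi_i=0$ if $U_i>s$. Choose the remaining weight in $(0,1]$ so that $\sum_i\phi_i=nt$. For any nondecreasing function $Q$,

$$
t\eta+\mathbb P_n(Q(U)-\eta)_-\le\frac1n\sum_i\phi_iQ(U_i),\quad\text{with equality at }\eta=Q(s). \tag{A.2}
$$

For $Q=Q_B$, the right side is $\widehat L_B(t)$. Define

$$
\begin{aligned}
\widehat H(\eta)&=\widehat L_B(t)-t\eta-\mathbb P_n(B-\eta)_-=\frac1n\sum_i\big[\phi_i(B_i-\eta)_++(1-\phi_i)(\eta-B_i)_+\big],\\
H_s(\eta)&=L_B(s)-s\eta-P(B-\eta)_-=P\big[\mathbf 1\{U\le s\}(B-\eta)_++\mathbf 1\{U>s\}(\eta-B)_+\big].
\end{aligned}
$$

Let $I_s=[\underline Q(s),\overline Q(s)]$, which contains $Q_\pi(s)$. By (A.1) and (2.1),

$$
\widehat L_\pi(t)-\widehat L_B(t)=\sup_{\mathbb R}(\widehat\Gamma_\pi-\widehat H),\qquad
L_\pi(s)-L_B(s)=\sup_{I_s}(\Gamma_\pi-H_s). \tag{A.3}
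$$

**Step 3: cutoffs inside $I_s$.** Let $\Delta^{(2)}$ be the supremum of

$$
\big|(\mathbb P_n-P)[\phi(B-\eta)_++(1-\phi)(\eta-B)_+]\big|
$$

over all $u\in(0,1)$, $\eta\in I_u$ and $\phi\in\{\mathbf 1\{U<u\},\mathbf 1\{U\le u\}\}$. The weights $\phi_i$ are a convex combination of the two indicators at $u=s$. Hence $\sup_{I_s}|\widehat H-H_s|\le\Delta^{(2)}$.

If $\eta\in I_u$ and $U\le u$, then $B-\eta\le Q_B(U)-\underline Q(U)\le D(U)$. If $U\ge u$, then similarly $\eta-B\le D(U)$. We may therefore truncate both positive parts at $D(U)$ without changing the function.

Each summand is now a product of $D(U)$, a $[0,1]$-valued function monotone in $\eta$, and the indicator of a half-line. Lemma A.1 and (3.1) give $\mathbb E\Delta^{(2)}\le C\sigma/\sqrt n$.

**Step 4: cutoffs outside $I_s$.** Put

$$
\Delta^{(3)}=\max_{Q\in\{\underline Q,\overline Q\}}\ \sup_\eta\big|(\mathbb P_n-P)\,r_\eta(Q(U),B)\big|.
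$$

Since $|Q(U)-B|\le D(U)$, we again have $\mathbb E\Delta^{(3)}\le C\sigma/\sqrt n$.

Let $\eta>\eta_0=\overline Q(s)$. The function $y\mapsto\min(y,\eta)-\min(y,\eta_0)$ is nondecreasing. Also $Y(\pi)\le\overline Y$, and $\overline Y$ has the law of $\overline Q(U)$. Thus

$$
\begin{aligned}
\Gamma_\pi(\eta)-\Gamma_\pi(\eta_0)&\le P\,(r_\eta-r_{\eta_0})(\overline Q(U),B)\\
&\le\mathbb P_n(r_\eta-r_{\eta_0})(\overline Q(U),B)+2\Delta^{(3)}\\
&\le\widehat H(\eta)-\widehat H(\eta_0)+2\Delta^{(3)}.
\end{aligned}
$$

The last line is (A.2) with $Q=\overline Q$. For $\eta<\eta_0=\underline Q(s)$, the function of $y$ is nonincreasing and $Y(\pi)\ge\underline Y$, so the same chain holds with $\underline Q$. Consequently

$$
0\le\sup_{\mathbb R}(\Gamma_\pi-\widehat H)-\sup_{I_s}(\Gamma_\pi-\widehat H)\le2\Delta^{(3)}.
$$

None of the three error variables depends on $t$ or $\pi$. By (A.3), $\Delta_n\le\Delta^{(1)}+\Delta^{(2)}+2\Delta^{(3)}$. ∎

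### B Proof of Theorem 4.1

**Upper bound.** By (3.3), $\mathbb E\sqrt{|s_\alpha-\alpha|}\le\sqrt h+2/\sqrt n$. So (3.2) gives the bound with $\sigma\sqrt h$.

For the bound with $\nu$, the objective in (A.1) differs from that in (2.1) by at most

$$
\Delta^{(1)}+\sup_\eta|(\mathbb P_n-P)\,r_\eta(B,\mathbb EB)|.
$$

Twice this quantity bounds $\alpha\,\mathrm{Reg}(\widehat\pi)$. By Lemma A.1, its second term has mean at most $C\nu/\sqrt n$.

For the lower bound it suffices to prove each term separately. Take $e\equiv1/2$.

**The complexity term.** This is a standard hypercube argument. Let $X$ be uniform on a shattered set $\{x_1,\dots,x_d\}$, and put

$$
b\equiv0,\qquad M=\frac{\sigma}{\sqrt{2\alpha}},\qquad\epsilon=\frac18\sqrt{\frac d{n\alpha}}\le\frac18.
$$

For $v\in\{-1,1\}^d$ and $X=x_j$, let $Y(a)=-M$ with probability $\frac\alpha2\{1-(2a-1)v_j\epsilon\}$, and let $Y(a)=0$ otherwise. Then (2.2) holds with equality.

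Every policy has $P(Y(\pi)=-M)\le\alpha$, so each wrongly assigned $x_j$ adds $M\epsilon/d$ to the regret. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is at most

$$
\frac nd\cdot\frac{(\alpha\epsilon)^2}{\alpha/16}=\frac14.
$$

By Pinsker's inequality, under a uniform prior on $v$ each point is wrongly assigned with probability at least $1/4$. Thus $\mathcal R_n^*\ge M\epsilon/4=\sigma\sqrt{d/n}/(32\sqrt2\,\alpha)$.

**The rank term.** Choose a point $x_0$ at which two members of $\Pi$ differ, and two other points $x_-$ and $x_+$. Put

$$
m=\frac h2,\qquad M=\min\Big\{\frac\sigma{\sqrt h},\ \frac\nu{\sqrt{10\alpha(1-\alpha)}}\Big\}.
$$

Since $n\alpha(1-\alpha)\ge1$, we have $m\le\alpha(1-\alpha)/2$.

At $x_\pm$, let $Y(0)=Y(1)=B=\pm M$. At $x_0$, let $Y(0)=B=0$, and let $Y(1)$ equal $-M$ or $M$ with probabilities $1/3$ and $2/3$. Give $(x_-,x_0,x_+)$ the masses $(p,m,1-p-m)$, where $p\in\{\alpha-m,\ \alpha-m/3\}$.

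Both laws belong to the model. The left side of (2.2) is $hM^2\le\sigma^2$, and

$$
\mathrm{Var}(B)\le4M^2\min(p+m,1-p)\le10M^2\alpha(1-\alpha)\le\nu^2.
$$

Only the action at $x_0$ matters. Treating $x_0$ changes $L_\pi(\alpha)$ by $+Mm/3$ under the first law and by $-Mm/3$ under the second.

The laws differ only in the marginal of $X$. Their $\chi^2$ divergence is at most

$$
\Big(\frac h3\Big)^2\Big(\frac2\alpha+\frac1{1-\alpha}\Big)\le\frac2{9n}.
$$

By Pinsker's inequality, the sample laws are within total variation $1/3$. Every rule therefore errs with probability at least $1/3$ under one of them, and

$$
\alpha\,\mathcal R_n^*\ge\frac{Mh}{18}=\frac1{18}\min\Big\{\sigma\sqrt h,\ \frac\nu{\sqrt{10n}}\Big\}.\qquad∎
$$

### C Proofs of Theorems 5.1 and 5.2

Here $\alpha$ and $\sigma$ are fixed. In the upper bounds, all remainders are uniform over $\mathcal M(\sigma,\infty)$.

The lower bounds use *separated laws*. Take a finite ordered list of covariate points, called cells, with given masses and effects $\tau$. Let $b$ increase along the list in steps larger than $\max|\tau|$. Put $e\equiv1/2$ and $Y(a)=B+(a-\frac12)\tau(X)$. The left side of (2.2) is then $\mathbb E\tau^2$. No policy changes the order of the cells, so

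$$
L_\pi(t)-L_0(t)=\mathbb E[\pi(X)\tau(X)\mathbf 1\{U\le t\}], \tag{C.1}
$$

where $L_0$ corresponds to treating no one. The *total effect* of a cell is its mass times its effect.

#### C.1 Proof of Theorem 5.1

**Upper bound.** Let $p_n(u)$ be the probability that $u$ lies between $\alpha$ and $s_\alpha$. By (3.2), Fubini's theorem and (3.1),

$$
\alpha\,\mathbb E\,\mathrm{Reg}(\widehat\pi)\le2\mathbb E\Delta_n+\sigma\Big(\int_0^1p_n^2\Big)^{1/2}.
$$

The first term is $o(\sqrt h)$ because $d=o(\sqrt n)$. By (3.3), $p_n(\alpha+hx)\to\Phi(-|x|)$ for $x\ne0$, and $p_n(\alpha+hx)\le\min(1,2/x^2)$ for large $n$. Dominated convergence gives

$$
\frac1h\int_0^1p_n^2\to\int_{\mathbb R}\Phi(-|x|)^2\,dx=\frac{\sqrt2-1}{\sqrt\pi}=c_{\rm E}^2.
$$

**Attainment.** Fix an integer $J\ge1$, a step $\omega>0$ and $\epsilon\in(0,1/2)$. For $j=-J+1,\dots,J$, choose increasing points $z_j\in(0,1)$, and put

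$$
q_j=\Phi\big(-\omega\max(|j|,|j-1|)\big),\qquad
\bar q=\Big(\omega\sum_jq_j^2\Big)^{1/2},\qquad
\beta_j=\begin{cases}\epsilon,&j\le0,\\1-\epsilon,&j\ge1.\end{cases}
$$

Consider the separated law with the following cells, in this order.

- There are $2J$ bottom cells, each of mass $(\alpha-J\omega h)/(2J)$. Cell $j$ has first coordinate $z_j$ and total effect $-\beta_j\omega h\tau_j$.
- There are $2J$ middle cells, each of mass $\omega h$, listed in increasing order of $j$. Cell $j$ has first coordinate $z_j$ and effect $\tau_j=\sigma_nq_j/(\bar q\sqrt h)$.
- One top cell has the remaining mass and zero effect.

The middle cells contribute $\sigma_n^2$ to $\mathbb E\tau^2$, and the bottom cells contribute $O(h)\sigma_n^2$. So we can choose $\sigma_n\to\sigma$ with $\mathbb E\tau^2=\sigma^2$.

Middle cell $j$ occupies the ranks between $\alpha+(j-1)\omega h$ and $\alpha+j\omega h$. By (C.1), the gains from treating the different $z_j$ add up. At level $s_\alpha$, the gain from $z_j$ is

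$$
\omega h\tau_j\big\{[\zeta_n/\omega-j+1]_0^1-\beta_j+o_P(1)\big\},
$$

where $[\cdot]_0^1$ denotes truncation to $[0,1]$. The $o_P(1)$ term allows for $s_\alpha$ falling inside the bottom cells.

The leading term is positive exactly when $\zeta_n>\omega(j-1+\beta_j)$. These cutoffs increase with $j$, so the indices with a positive leading term form a threshold policy. Moreover, $h\tau_j\asymp\sqrt h$, $\Delta_n=o_P(\sqrt h)$, and $\zeta_n$ has a continuous limit law. Hence, with probability tending to one, $\widehat\pi$ treats exactly these indices.

At level $\alpha$ it is optimal to treat exactly the indices $j\le0$. A mistake at $j$ lowers $L_\pi(\alpha)$ by $(1-\epsilon)\omega h\tau_j$, and its probability tends to $\Phi(-\omega|j-1+\beta_j|)\ge q_j$. Therefore

$$
\liminf_n\mathcal R_n^{\rm EWM}/a_n\ge(1-\epsilon)\bar q.
$$

Letting $J\to\infty$ and then $\omega,\epsilon\to0$, the right side tends to $c_{\rm E}$. ∎

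#### C.2 The Regret of α-EWM in Theorem 5.2

Recall that $g=L_1-L_0$. By (3.1), $\int g'^2\le\sigma^2$. Let $x_\star$ attain the maximum that defines $c_\star$.

**Upper bound.** By symmetry, assume that $G=g(\alpha)>0$. The rule errs only if $g(s_\alpha)\le2\Delta_n$. Put $\lambda=\sigma n^{-3/8}$.

The event $2\Delta_n>\lambda$ has probability $O(n^{-1/8})$. By (3.2), (3.3) and Cauchy–Schwarz, it contributes $o(\sqrt h)$ to $\alpha\,\mathbb E\,\mathrm{Reg}(\widehat\pi)$. It remains to bound $G\,P(g(s_\alpha)\le\lambda)$, and we may assume $G>\lambda$.

Let $hx_-$ and $hx_+$ be the distances from $\alpha$ to the nearest points on its left and right where $g\le\lambda$. A distance is infinite if there is no such point. Cauchy–Schwarz on the two intervals gives

$$
(G-\lambda)^2(1/x_-+1/x_+)\le\sigma^2h.
$$

Put $k_n=\max_\pm\sup_{x>0}\sqrt x\,P(\pm\zeta_n\ge x)$. By (3.3), Pólya's theorem and Chebyshev's inequality, $k_n\to\sup_x\sqrt x\,\Phi(-x)=\sqrt2\,c_\star$. Hence

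$$
G\,P(g(s_\alpha)\le\lambda)\le\lambda+k_n(G-\lambda)\big(x_-^{-1/2}+x_+^{-1/2}\big)\le\lambda+\sqrt2\,k_n\sigma\sqrt h.
$$

The right side is $(2c_\star+o(1))\sigma\sqrt h$.

**Attainment.** Fix $\epsilon\in(0,1)$, and take a separated law with four cells of masses

$$
\alpha-x_\star h,\qquad x_\star h,\qquad x_\star h,\qquad1-\alpha-x_\star h.
$$

The first cell has total effect $-\epsilon x_\star h\bar\tau$. The other three have effects $\bar\tau$, $-\bar\tau$ and $0$. Setting $\mathbb E\tau^2=\sigma^2$ gives $\bar\tau\sim\sigma/\sqrt{2x_\star h}$.

By (C.1), $g(\alpha)=(1-\epsilon)x_\star h\bar\tau$. On the event $|\zeta_n|\ge x_\star$, however, $g(s_\alpha)=-\epsilon x_\star h\bar\tau\{1+o_P(1)\}$. Since $\Delta_n=o_P(\sqrt h)$, the rule errs with probability at least $2\Phi(-x_\star)-o(1)$. Thus $\liminf_n\mathcal R_n^{\rm EWM}/a_n\ge2(1-\epsilon)c_\star$, and we let $\epsilon\to0$. ∎

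#### C.3 The Minimax Regret in Theorem 5.2

**Lower bound.** Take three cells with effects $-x_\star h\bar\tau/\alpha$, $\bar\tau$ and $0$. Give them the masses $(p,\,2x_\star h,\,1-p-2x_\star h)$, where $p\in\{\alpha,\ \alpha-2x_\star h\}$. For a common $\bar\tau\sim\sigma/\sqrt{2x_\star h}$, both separated laws satisfy (2.2). They have the same $b$, the same $e$ and the same conditional outcome laws.

Under the first law $g(\alpha)=-x_\star h\bar\tau$, and under the second $g(\alpha)\ge x_\star h\bar\tau$.

The likelihood ratio is that of two trinomial samples, and

$$
n(2x_\star h)^2\Big(\frac1\alpha+\frac1{1-\alpha}\Big)=4x_\star^2.
$$

A second-order expansion and the central limit theorem show that its logarithm converges to $N(\mp2x_\star^2,4x_\star^2)$ under the two laws. By the Neyman–Pearson lemma, the two error probabilities of any rule sum to at least $2\Phi(-x_\star)-o(1)$. Hence

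$$
\alpha\,\mathcal R_n^*\ge x_\star h\bar\tau\{\Phi(-x_\star)-o(1)\}=(c_\star-o(1))\sigma\sqrt h.
$$

**Upper bound.** We analyze the rule of Section 5.3. Let $s_t$ and $\Delta_m$ refer to the first $m$ observations. Extend $g$ continuously to $\mathbb R$ by making it constant on each side of $[0,1]$. Put

$$
f(x)=\frac{g(s_\alpha+h'x)}{\sigma\sqrt{h'}},\qquad\theta=\frac{\alpha-s_\alpha}{h'}.
$$

Then $\int_{\mathbb R}f'^2\le1$, and the regret of the rule is

$$
\frac{\sigma\sqrt{h'}}\alpha\,\ell\big(f(\theta),\delta_{f^\circ}(Z)\big).
$$

Since $h'/h=1+O(n^{-1/8})$, it suffices to show that this loss has mean at most $c_\star+O(n^{-1/16})$.

*Step 1: the first sample recovers $f$.* Let $\rho=\sup_{|x|\le T}|\widetilde f(x)-f(x)|$. Theorem 3.1 and $\int g'^2\le\sigma^2$ give

$$
\rho\le\frac{2\Delta_m}{\sigma\sqrt{h'}}+\sup_{|x|\le T}\Big(\frac{|s_{\alpha+h'x}-s_\alpha-h'x|}{h'}\Big)^{1/2}.
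$$

The first term has mean $O(n^{-3/16})$. For the second, represent $U_{(j)}$ as $S_j/S_{m+1}$, where $S_j$ is a partial sum of standard exponential variables. With $j_0=\lceil m\alpha\rceil$,

$$
U_{(j)}-U_{(j_0)}-\frac{j-j_0}m=\frac{S_j-S_{j_0}-(j-j_0)}{S_{m+1}}+(j-j_0)\Big(\frac1{S_{m+1}}-\frac1m\Big).
$$

The relevant indices satisfy $|j-j_0|\le J:=\lceil mh'T\rceil+1=O(n^{1/2})$. We have $\mathbb ES_{m+1}^{-2}=O(m^{-2})$ and $\mathbb E(S_{m+1}^{-1}-m^{-1})^2=O(m^{-3})$.

By Doob's inequality and Cauchy–Schwarz, the largest absolute value of the display has mean $O(\sqrt J/m)$. Rounding the index adds at most $1/m$. By Jensen's inequality,

$$
\mathbb E\rho=O(n^{-3/16})+O\big(\{\sqrt J/(mh')\}^{1/2}\big)=O(n^{-1/16}).
$$

The restriction of $f$ to $[-T,T]$ belongs to $\mathcal F_T$. Therefore $\sup_{[-T,T]}|f^\circ-f|\le\rho':=2\rho+1/n$.

*Step 2: the event $|\theta|>T$.* By Lemma 5.1, the chosen action has zero loss against $f^\circ(x)$ for some $|x|\le T$. Since $\ell$ is 1-Lipschitz in its first argument, the loss against $f(\theta)$ is at most $\rho'+\sqrt{2|\theta|}$. By (3.3), $\mathbb E\theta^2=O(n/m)$, and so

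$$
\mathbb E\big[\sqrt{|\theta|}\,\mathbf 1\{|\theta|>T\}\big]\le T^{-3/2}\,\mathbb E\theta^2=O(n^{-1/16}).
$$

*Step 3: the event $|\theta|\le T$.* Condition on the first sample and its variables $\xi_i$. This fixes $f$, $f^\circ$ and $\theta$, and $N$ is $\mathrm{Binomial}(n-m,s_\alpha)$. Thus $Z$ has mean $\theta$ and variance

$$
\frac{s_\alpha(1-s_\alpha)}{\alpha(1-\alpha)}=1+O(h'T)=1+O(n^{-3/8}).
$$

By the Berry–Esseen theorem, its distribution function is uniformly within $O(n^{-3/8})$ of that of $N(\theta,1)$.

The step function $z\mapsto\ell(f^\circ(\theta),\delta_{f^\circ}(z))$ has $O(\sqrt T)$ jumps. If it has any, then $f^\circ$ changes sign, so each jump has size at most $\sqrt{2T}$. Its conditional mean therefore differs from its mean under $N(\theta,1)$ by $O(Tn^{-3/8})=O(n^{-1/4})$.

By Lemma 5.1, the conditional expected loss is at most $c_\star+\rho'+O(n^{-1/4})$. Taking expectations and adding the contribution of Step 2 gives $c_\star+O(n^{-1/16})$. ∎
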